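# Sampling limits of partial identification and negative controls with multiple treatments and multiple outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Under factor confounding, negative controls can shrink the partial identification region of a causal effect, sometimes to a point. We study how much data this gain can require, in the linear Gaussian model with known numbers of factors. With $p$ treatment factors, $p$ outcome factors, and any finite list of negative controls and effect size bounds, one confidence set with guaranteed coverage always approaches the sharp region at rate $n^{-1/2^p}$ or faster. The exponent cannot be improved. We construct a model with loadings in $\{0,1\}$ in which $p$ negative control pairs identify every effect, yet reliably distinguishing an effect of $1/5$ from zero takes more than $2^{2^p}$ observations. For shared confounders and negative control pairs with an acyclic loading pattern, we read the exact rate for almost every estimand from a directed graph. If non-strict bounds on partial R-squared values are also allowed, the worst-case exponent falls from $2^{-p}$ to $2^{-\Theta(p^2)}$.

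## 1 Introduction

Observational studies of air pollution record several pollutants and several health outcomes, and they rarely record every common cause. Kang et al. (2023) showed that this multiplicity can be put to use. If unmeasured confounders act through a factor model on both sides, the bias of every effect is bounded, and all biases depend on one unknown orthogonal matrix. An assumption about one effect then restricts the others. Those authors considered bounds on effect sizes, bounds on partial R-squared values, and negative controls, and gave conditions under which negative controls yield point identification. Their identification theory concerns the population distribution, and they handle sampling error by the bootstrap, without a rate or coverage theorem. We ask how much of the population gain any valid procedure can deliver from $n$ observations.

The framework builds on work with a single outcome (Zheng et al., 2022) or a single treatment (Zheng et al., 2023), where negative control regions have closed forms. In the general theory of partial identification, rates are derived from assumed growth conditions on the constraints (Chernozhukov et al., 2007; Kaido et al., 2022). Rates slower than $n^{-1/2}$ are known for models with singular information (Rotnitzky et al., 2000) and for finite mixtures, where the exponent is inversely proportional to the number of components (Heinrich and Kahn, 2018). Schulman and Srivastava (2016) showed that causal identification formulas can have very large condition numbers. None of these results determines the rate under factor confounding, and we know of no earlier lower bound on that rate.

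The closest mathematics comes from optimization. Sturm (2000) proved that each step of facial reduction (Borwein and Wolkowicz, 1981) costs at most a square root in the error bound of a semidefinite system, and gave an example in which the square roots accumulate. Tanigawa (2017) showed that positive semidefinite matrix completion can need linearly many steps. Our upper bound for linear constraints adapts Sturm's argument. For lower bounds, the difficulty is that a negative control supplies only a rank-one constraint on a nonsymmetric matrix.

In this paper, we find the exact worst-case rate for negative controls and effect size bounds in the linear Gaussian model, for all numbers of treatment and outcome factors. It is attained by a sparse, well-conditioned example in which every effect is point identified. We then give the exact rate for a family of negative control designs indexed by acyclic graphs. Its simplest member is one of the identification scenarios of Kang et al. (2023), where the rate is already $n^{-1/4}$. Finally, we show that partial R-squared bounds can make the worst case much slower still. All proofs are in Appendix A.

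## 2 A motivating example

Let $p\ge2$, let $U_1,\dots,U_p$ be independent standard normal confounders, and put $U_0=0$. There are $3p$ treatments and $3p$ outcomes. For $i=1,\dots,p$,

$$
\begin{aligned}
T_j&=U_i+\epsilon_{T,j}, && j\in\{i,\,p+i,\,2p+i\},\\
Y_i&=(\Theta T)_i+U_{i-1}+U_i+\epsilon_{Y,i},\\
Y_j&=(\Theta T)_j+U_i+\epsilon_{Y,j}, && j\in\{p+i,\,2p+i\},
\end{aligned}\tag{1}
$$

with independent standard normal errors. The analyst assumes factor confounding and knows $p$ negative control pairs: $\Theta_{ii}=0$ for $i\le p$. The estimand is $\tau=\Theta_{2p-1,p}$.

Each confounder has three pure indicators among the treatments. The eigenvalues of $\mathrm{Var}(T)$ and $\mathrm{Var}(Y\mid T)$ lie in $[1,4]$ for every $p$. Without the negative controls the identification region is $\tau\pm1/4$. With them, all of $\Theta$ is point identified.

Nevertheless, Theorem 2 shows that with probability at least $0.59$, every valid 95% confidence set extends a substantial distance below $\tau$. The table gives that distance as a fraction of the half-width $1/4$ available with no negative controls. It uses $n=10^6$, the sample size in the simulation of Kang et al. (2023).

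| Number of confounders $p$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| Fraction that remains | 0.06 | 0.34 | 0.72 | 0.91 | 0.98 |

## 3 Notation and estimands

We observe $n$ independent copies of $(T,Y)\in\mathbb R^k\times\mathbb R^q$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm. A *contraction* is a matrix of operator norm at most one. We use the linear Gaussian case of the model of Kang et al. (2023).

**Assumption 1 (Factor confounding).** The integers $m_1,m_2\ge1$ are known, $U\sim N(0,I_{m_1+m_2})$, and the structural equations are

$$
T=[\,0\;\;B_1\,]U+\epsilon_T,\qquad Y=\Theta T+[\,\Gamma_1\;\;0\,]R\,\Sigma_{u|t}^{-1/2}U+\epsilon_Y .
$$

Here $B_1\in\mathbb R^{k\times m_2}$, $\Gamma_1\in\mathbb R^{q\times m_1}$, $R$ is orthogonal, and $\Sigma_{u|t}=\mathrm{Var}(U\mid T)$. The errors are centered Gaussian, independent of each other and of $U$, with positive diagonal covariances $\Psi$ and $D$. Both $B_1$ and $\Gamma_1$ satisfy the condition of Anderson and Rubin (1956): after any one row is removed, the remaining rows contain two disjoint submatrices of full column rank.

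The estimand is $\tau=a^\top\Theta d$ for fixed nonzero $a$ and $d$. It is the average effect on $a^\top Y$ of shifting the treatments by $d$.

## 4 Honest inference under factor confounding

### 4.1 The observed distribution and the constraints

Let $C$ be the upper right $m_1\times m_2$ block of $R$. It is a contraction. Every contraction arises in this way, through the dilation of Halmos (1950):

$$
R=\begin{pmatrix}(I-CC^\top)^{1/2}&C\\-C^\top&(I-C^\top C)^{1/2}\end{pmatrix}.
$$

Put $H=B_1^\top\Psi^{-1}B_1$ and $V=(I+H)^{-1/2}B_1^\top\Psi^{-1}$. Gaussian conditioning gives $\Sigma_{u|t}=\mathrm{diag}\{I,(I+H)^{-1}\}$. Hence $T\sim N(0,\Sigma_T)$ and $Y\mid T\sim N(\check\Theta T,\Omega)$, where

$$
\Sigma_T=B_1B_1^\top+\Psi,\qquad \check\Theta=\Theta+\Gamma_1CV,\qquad \Omega=\Gamma_1\Gamma_1^\top+D. \tag{2}
$$

We take the parameter to be $\xi=(\Theta,\Gamma_1,D,B_1,\Psi,C)$. We write $P_\xi$ for the law of $(T,Y)$ and $\Sigma(\xi)$ for its covariance.

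The analyst may impose finitely many constraints of two kinds. A *linear constraint* has the form

$$
z_{l,j}\le a_j^\top\Theta d_j\le z_{u,j}. \tag{3}
$$

It is a *negative control* if both bounds are zero, and a *negative control pair* if, in addition, $a_j$ and $d_j$ are coordinate vectors.

A *partial R-squared constraint* bounds by $r_j$ the squared correlation between $d_j^\top T$ and the confounder term in $a_j^\top Y$. With $u_j=\Gamma_1^\top a_j$, the formula in Section 5.2 of Kang et al. (2023) becomes

$$
\big\{u_j^\top C(I+H)^{1/2}B_1^\top d_j\big\}^2\le r_j\,(d_j^\top\Sigma_Td_j)\,\big(\|u_j\|^2+u_j^\top CHC^\top u_j\big). \tag{4}
$$

We take all inequalities to be non-strict.

Let $\mathcal M$ be the set of parameters satisfying Assumption 1 and the chosen constraints. For a law $P$ in the model, the sharp identification region is

$$
\mathcal I(P)=\{\tau(\xi):\xi\in\mathcal M,\ P_\xi=P\}.
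$$

### 4.2 The rate at a distribution

Fix $\alpha\in(0,1)$. A confidence set $\widehat{\mathcal I}_n$ is *honest* if $P_\xi^n\{\tau(\xi)\in\widehat{\mathcal I}_n\}\ge1-\alpha$ for every $\xi\in\mathcal M$. Its *excess* at $P$ is

$$
e(\widehat{\mathcal I}_n,P)=\sup_{z\in\widehat{\mathcal I}_n}\mathrm{dist}\{z,\mathcal I(P)\},
$$

taken to be zero for the empty set.

Let $\widehat\Sigma$ be the sample second moment matrix of $(T,Y)$, and define

$$
\widehat{\mathcal I}_n^{\,*}=\Big\{\tau(\xi):\xi\in\mathcal M,\ \big\|\Sigma(\xi)^{-1/2}\widehat\Sigma\,\Sigma(\xi)^{-1/2}-I\big\|^2\le\frac{(k+q)(k+q+1)}{\alpha n}\Big\}.
$$

**Proposition 1.** *The set $\widehat{\mathcal I}_n^{\,*}$ is honest. For each law $P$ in the model, either its excess is zero with probability tending to one, in which case we put $\gamma(P)=\infty$, or there is a rational $\gamma(P)>0$ with the following properties.*

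1. *$e(\widehat{\mathcal I}_n^{\,*},P)=O_P(n^{-\gamma(P)})$.*
2. *For every $\eta>0$ there is $c>0$ such that, for all large $n$, every honest set satisfies $P^n\{e(\widehat{\mathcal I}_n,P)\ge cn^{-\gamma(P)}\}\ge1-\alpha-\eta$.*

Thus $n^{-\gamma(P)}$ is the best rate available at $P$, and one procedure attains it without knowing $P$. The proof uses the modulus of continuity method of Donoho and Liu (1991) and Low (1997). With no constraints, $\gamma(P)=1/2$.

## 5 Rates under additional constraints

### 5.1 Negative controls and bounds on treatment effects

Define

$$
\ell=\begin{cases}m_1,& m_1=m_2,\\ \min(m_1,m_2)+1,& m_1\ne m_2.\end{cases}
$$

**Theorem 1.** *Suppose that Assumption 1 holds and all constraints are linear. Then $\gamma(P)\ge2^{-\ell}$ for every estimand and every law $P$ in the model.*

*For every $m_1,m_2\ge1$, equality holds for some estimand in a model with $\min(m_1,m_2)$ negative control pairs, at a law where all of $\Theta$ is point identified. For $m_1=m_2=p\ge2$, example (1) is such a case.*

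The worst-case exponent does not depend on the number of constraints. Since asymptotic rates can hide large constants, we also give a bound that holds at every sample size.

**Theorem 2.** *Let $P$ be the law (1), with $m_1=m_2=p\ge2$ and the constraints $\Theta_{ii}=0$ for $i\le p$. Let $0<x\le n^{-1/2^p}$. Then every honest confidence set satisfies*

$$
P^n\Big\{\tau-\frac{x}{2(1+x^2)}\in\widehat{\mathcal I}_n\Big\}\ge1-\alpha-0.36 .
$$

*In particular, if $\tau=1/5$ and $n\le2^{2^p}$, every honest 95% confidence set contains zero with probability at least $0.59$.*

For $p=6$ this sample size exceeds $10^{19}$. The theorem applies to any bootstrap or Bayesian interval that has honest coverage, including coverage over a larger model with nonlinear treatment effects.

The mechanism is sequential. The first negative control shows that the first outcome factor coincides with the first treatment factor. Given that, the second control aligns the second factors, and so on. Each step infers an angle from its cosine near zero, which takes a square root of the error left by the previous step.

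The bound does not depend on allowing unshared factors. If the last pair is dropped, $\tau$ remains point identified, and the same bound holds even for an analyst who knows that treatments and outcomes share all $p$ factors, so that $C$ is orthogonal.

### 5.2 Exact rates for acyclic negative control designs

The example does not rely on the particular values of its nonzero loadings. Suppose that $m_1=m_2=p\ge2$ and that the data come from $p$ shared confounders:

$$
T=B_1U+\epsilon_T,\qquad Y=\Theta T+\Lambda U+\epsilon_Y,\qquad U\sim N(0,I_p). \tag{5}
$$

This is the case $C=I$, $\Gamma_1=\Lambda(I+H)^{-1/2}$ of Assumption 1. The analyst assumes only Assumption 1 and $\Theta_{ii}=0$ for $i\le p$.

Let $\beta_i^\top$ and $\lambda_i^\top$ be the rows of $B_1$ and $\Lambda$. Suppose that $\beta_1,\dots,\beta_p$ are linearly independent, and write

$$
\lambda_i=\sum_{j=1}^pA_{ij}\beta_j,\qquad i\le p .
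$$

Draw an edge $j\to i$ when $j\ne i$ and $A_{ij}\ne0$. In an acyclic graph, the *height* $h_i$ is the number of vertices on a longest directed path ending at $i$.

**Theorem 3.** *In this setting, suppose that every $A_{ii}\neq0$ and that the graph is acyclic. Let $h$ be the second largest of $h_1,\dots,h_p$, counted with multiplicity. Then $\Theta$ is point identified, and*

$$
\gamma(P)\ge2^{-(h+1)}
$$

*for every estimand. Equality holds for all $(a,d)$ outside the zero set of a nonzero bilinear form.*

In example (1) the graph is a path and $h=p-1$. If the graph has no edges, the outcome and treatment in each pair have proportional loadings. This is an instance of the first identification scenario in Theorem 4 of Kang et al. (2023), and its exact rate for almost every estimand is $n^{-1/4}$.

### 5.3 Bounds on partial R-squared values

Constraint (4) need not be convex in $C$. This allows the number of successive square roots to be proportional to the number of entries of $C$, where linear constraints allow at most one per row.

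**Theorem 4.** *Suppose that Assumption 1 holds with $m_1=m_2=p$.*

1. *For any finite list of constraints (3) and (4), any estimand and any law in the model, $\gamma(P)\ge2^{-16p^2-57}$.*
2. *Let $p\ge4$ and $r\in(0,1/2)$. There is a model with negative controls and $\lfloor p/4\rfloor$ partial R-squared constraints at level $r$, together with an estimand that is point identified at some law $P$, such that*
$$\gamma(P)\le2^{-\lfloor p/4\rfloor^2-1}.$$

## 6 Discussion

A narrow identification region can owe its narrowness to features of the distribution that no realistic sample resolves. Theorem 1 gives the exact worst-case rate for linear constraints. Theorem 4 determines the worst-case exponent with partial R-squared bounds up to the constant multiplying $p^2$, which we have not found.

These results do not say that slow rates are typical. If all constraints are linear and some matrix $C$ of operator norm less than one is compatible with them and with $P$, the proof of Theorem 1 gives $\gamma(P)\ge1/2$. Shared confounders, however, place the true $C$ on the boundary of the set of contractions, and a triangular loading pattern can exclude every interior point. The example in Theorem 4 is more special, since its R-squared constraints hold with equality.

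Our lower bounds compare $P$ with nearby laws at which the effect need not be point identified. An analyst who also assumes the zero pattern of the loadings works in a smaller model, to which they need not apply. Our upper bounds require the linear Gaussian model with known $m_1$ and $m_2$, and their constants depend on $P$.

## A Technical details

We use three published results.

- **Hoffman (1952).** For a fixed, finite, feasible system of linear inequalities, the distance from any point to the solution set is at most a constant times the largest violation at that point.
- **Growth of semialgebraic functions** (see van den Dries and Miller, 1996). A semialgebraic function on $(0,\delta_0)$ either vanishes near zero or is asymptotic to $c\delta^\rho$ as $\delta\downarrow0$, with $c\ne0$ and $\rho$ rational.
- **Basu and Mohammad-Nezhad (2024, Theorem 1 of the arXiv version), in degree two.** Let $\mathcal A\subset\mathbb R^s$ be compact, and let $f,g:\mathcal A\to\mathbb R$ be continuous with $f^{-1}(0)\subset g^{-1}(0)$. Suppose that $\mathcal A$ and the graphs of $f$ and $g$ are defined by quantifier-free formulas in polynomials of degree at most two. Then $|g|^N\le K|f|$ on $\mathcal A$ for some $K$ and some $N\le16^{2(s+7)}$.

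Constants implied by $O(\cdot)$ may depend on the true parameter, the constraints and the estimand.

### A.1 Reduction to contractions and proof of Proposition 1

Fix $\xi_0=(\Theta_0,\Gamma_1,D,B_1,\Psi,C_0)\in\mathcal M$, with law $P$ and covariance $\Sigma_0$. For a contraction $C$, obtain $\xi_C$ from $\xi_0$ by replacing $C_0$ with $C$ and $\Theta_0$ with

$$
\Theta_C=\Theta_0+\Gamma_1(C_0-C)V .
$$

By (2), $\xi_C$ has law $P$. Let $\mathrm{res}(C)\ge0$ be the largest violation of a constraint at $\xi_C$, and let $\mathrm{err}(C)=\mathrm{dist}\{\tau(\xi_C),\mathcal I(P)\}$.

**Lemma 1.** *There are $K,\delta_0>0$ such that the following hold.*

*(a) If $\xi\in\mathcal M$ and $\|\Sigma(\xi)-\Sigma_0\|\le\delta\le\delta_0$, then some contraction $C$ has $\mathrm{res}(C)\le K\delta$ and $|\tau(\xi)-\tau(\xi_C)|\le K\delta$.*

*(b) If $C$ is a contraction and $\xi_C$ satisfies all constraints (4), then there is $\xi\in\mathcal M$ for which both $\|\Sigma(\xi)-\Sigma_0\|$ and $|\tau(\xi)-\tau(\xi_C)|$ are at most $K\,\mathrm{res}(C)$.*

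*Proof.* (a) Mark the quantities belonging to $\xi$ with primes. The matrices $\Sigma_T',\check\Theta',\Omega'$ are smooth functions of $\Sigma(\xi)$, so they are within $O(\delta)$ of $\Sigma_T,\check\Theta,\Omega$.

Put $G=B_1B_1^\top$ and $G'=B_1'B_1'^\top$. Off the diagonal, $G'$ equals $\Sigma_T'$. For each $i$, choose disjoint sets $J,J'$ of $m_2$ rows, neither containing $i$, on each of which $B_1$ is invertible. For small $\delta$, $G'_{JJ'}$ is invertible. Since $B_1'$ has $m_2$ columns,

$$
G'_{ii}=G'_{iJ'}(G'_{JJ'})^{-1}G'_{Ji}.
$$

The right side involves only off-diagonal entries. Hence $G'-G$ and $\Psi'-\Psi$ are $O(\delta)$.

Fix one such $J$. Up to an orthogonal factor on the right, $B_1'$ equals $G'_{\cdot J}(G'_{JJ})^{-1/2}$, which is smooth in $G'$ near $G$. The same representation holds for $B_1$. Thus $B_1'O_2-B_1=O(\delta)$ for some orthogonal $O_2$. Likewise $\Gamma_1'O_1-\Gamma_1=O(\delta)$ for some orthogonal $O_1$.

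Replacing $(\Gamma_1',B_1',C')$ by $(\Gamma_1'O_1,B_1'O_2,O_1^\top C'O_2)$ leaves (2)–(4) unchanged. Take $C=O_1^\top C'O_2$. Then (2) gives $\Theta'-\Theta_C=O(\delta)$. Both sides of (3) and (4) are smooth in the parameters, and $C$ ranges over a compact set, so (a) follows.

(b) By Hoffman's bound, some $\Theta'$ satisfying all constraints (3) lies within $O\{\mathrm{res}(C)\}$ of $\Theta_C$. Substitute it for $\Theta_C$ in $\xi_C$. This does not affect (4), and $\Sigma$ and $\tau$ are Lipschitz in $\Theta$ on bounded sets. ∎

Taking $\delta=0$ in (a) gives

$$
\mathcal I(P)=\{\tau(\xi_C):C\text{ a contraction},\ \mathrm{res}(C)=0\}. \tag{6}
$$

*Proof of Proposition 1.* Under $P_\xi$, the squared norm in the definition of $\widehat{\mathcal I}_n^{\,*}$ has mean $(k+q)(k+q+1)/n$. Markov's inequality gives honesty.

Define

$$
\omega(\delta)=\sup\big[\mathrm{dist}\{\tau(\xi),\mathcal I(P)\}:\xi\in\mathcal M,\ \|\Sigma(\xi)-\Sigma_0\|\le\delta\big].
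$$

For small $\delta$, Lemma 1(a) gives

$$
\omega(\delta)\le K\delta+\sup\{\mathrm{err}(C):\mathrm{res}(C)\le K\delta\}.
$$

The right side tends to zero by compactness and (6). The function $\omega$ is semialgebraic by the Tarski–Seidenberg theorem. So either it vanishes near zero, or $\omega(\delta)\sim c\delta^\rho$ with $c>0$ and rational $\rho>0$. In the second case set $\gamma(P)=\rho/2$.

For large $n$, every $\xi$ accepted by $\widehat{\mathcal I}_n^{\,*}$ has $\Sigma(\xi)\preceq2\widehat\Sigma$. It follows that $\|\Sigma(\xi)-\widehat\Sigma\|=O(n^{-1/2}\|\widehat\Sigma\|)$ uniformly over accepted $\xi$. The excess is therefore at most $\omega(\delta_n)$ with $\delta_n=O_P(n^{-1/2})$. This proves part 1 and the claim when $\omega$ vanishes near zero.

For part 2, put $\delta=\varepsilon n^{-1/2}$ and choose a parameter $\xi_n$ attaining at least half of the supremum $\omega(\delta)$. The Kullback–Leibler divergence between the Gaussian laws $P$ and $P_{\xi_n}$ is $O(\delta^2)$. By Pinsker's inequality, the total variation distance between their $n$-fold products is $O(\varepsilon)$, which is at most $\eta$ for small $\varepsilon$. An honest set therefore contains $\tau(\xi_n)$ with $P^n$-probability at least $1-\alpha-\eta$. ∎

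With no constraints, Lemma 1(a) gives $\omega(\delta)=O(\delta)$. Starting from a parameter that attains $\max\mathcal I(P)$ and adding a small positive multiple of $ad^\top$ to $\Theta$ gives the reverse bound. Hence $\gamma(P)=1/2$ in that case.

Lemma 1 and the definition of $\omega$ also give the two criteria used below.

**Upper criterion.** If $\mathrm{err}(C)=O\{\mathrm{res}(C)^\rho\}$ over all contractions, with $0<\rho\le1$, then $\gamma(P)\ge\rho/2$.

**Lower criterion.** Suppose that for all small $t>0$ there is a contraction $C_t$ satisfying all constraints (4), with $\mathrm{res}(C_t)=O(t^\nu)$ and $\mathrm{err}(C_t)\ge ct$, where $\nu>1$ and $c>0$. Then $\gamma(P)\le1/(2\nu)$.

### A.2 A chain of rotations

For an integer $w\ge1$ and $t\in[0,1]$, put $c_0=1$ and

$$
x_i=t^{2^{w-i}},\qquad c_i=\frac{1-x_i^2}{1+x_i^2},\qquad s_i=\frac{2x_i}{1+x_i^2},\qquad i=1,\dots,w .
$$

Let $G_i$ be the rotation of $\mathbb R^{w+1}$ that acts as $\left(\begin{smallmatrix}c_i&s_i\\-s_i&c_i\end{smallmatrix}\right)$ on coordinates $i,i+1$. Let $Q=Q(w,t)=G_w\cdots G_1$, and let $\bar Q(w,t)$ be its leading $w\times w$ block.

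**Lemma 2.**

*(a) For $i\le w$, we have $Q_{ii}=c_{i-1}c_i$, $Q_{i,i+1}=s_i$, and $Q_{ij}=0$ for $j>i+1$. Also $Q_{w+1,w}=-s_wc_{w-1}$.*

*(b) $Q_{ii}+Q_{i-1,i}=1$ for $2\le i\le w$, and $0\le1-Q_{11}\le2t^{2^w}$.*

*(c) $I-\bar Q\bar Q^\top=s_w^2e_we_w^\top$. The matrix $\bar Q$ is a rational function of $t^2$ and equals $I$ at $t=0$.*

*Proof.* Let $f_i^\top=e_i^\top G_{i-1}\cdots G_1$. This vector is supported on the first $i$ coordinates, and its $i$th coordinate is $c_{i-1}$. Row $i\le w$ of $Q$ is $c_if_i^\top+s_ie_{i+1}^\top$, and row $w+1$ is $-s_wf_w^\top+c_we_{w+1}^\top$. This proves (a). It also proves (c), since the rows of $Q$ are orthonormal and $s_w$ does not appear in $\bar Q$.

For (b), write $x=x_{i-1}=x_i^2$. Then

$$
c_{i-1}c_i+s_{i-1}=\frac{1-x^2}{1+x^2}\cdot\frac{1-x}{1+x}+\frac{2x}{1+x^2}=1 .
$$

Finally, $1-c_1\le2x_1^2=2t^{2^w}$. ∎

### A.3 Proofs of Theorems 1 and 2

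The next lemma follows the facial reduction argument of Sturm (2000). Each step removes a row and a column together.

**Lemma 3.** *Let $\mathcal P$ be a polyhedron of $m_1\times m_2$ matrices whose set $\mathcal F$ of contractions is nonempty. Then, over all contractions $C$,*

$$
\mathrm{dist}(C,\mathcal F)=O\big\{\mathrm{dist}(C,\mathcal P)^{2^{1-\ell}}\big\}.
$$

*Proof.* We use induction on $\ell$, allowing one of $m_1,m_2$ to be zero. Write $\delta=\mathrm{dist}(C,\mathcal P)$, which is bounded over contractions.

If $\ell=1$, the matrix space is a point or $m_1=m_2=1$. In the latter case, the point of $\mathcal P$ nearest to $C$ lies between $C$ and a point of $\mathcal F$, so it belongs to $\mathcal F$.

Now let $\ell\ge2$. Suppose first that $\mathcal P$ contains a matrix $C^*$ of operator norm $1-\eta<1$. If $C'$ is the point of $\mathcal P$ nearest to $C$, then $(\eta C'+\delta C^*)/(\eta+\delta)$ lies in $\mathcal F$ and is within $O(\delta)$ of $C$. This is stronger than required.

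Otherwise a hyperplane separates $\mathcal P$ from the open operator norm ball. So there is $M\neq0$, with singular value decomposition $\sum_i\sigma_iu_iv_i^\top$ and $\sigma_1>0$, such that $\langle M,X\rangle\ge\sum_i\sigma_i$ for all $X\in\mathcal P$. For any contraction $C$,

$$
\sigma_1(1-u_1^\top Cv_1)\le\sum_i\sigma_i(1-u_i^\top Cv_i)\le\|M\|\delta .
$$

Choose orthonormal bases beginning with $u_1$ and $v_1$. Then $1-C_{11}=O(\delta)$. The first row and column of $C$ have norm at most one, so $C$ is within $O(\sqrt\delta)$ of $\mathrm{diag}(1,C_2)$, where the contraction $C_2$ is the lower right block of $C$. Taking $\delta=0$ shows that every member of $\mathcal F$ has this block diagonal form.

The polyhedron $\mathcal P_2=\{X:\mathrm{diag}(1,X)\in\mathcal P\}$ therefore contains a contraction. The matrix $C_2$ violates its defining inequalities by $O(\sqrt\delta)$, so Hoffman's bound gives $\mathrm{dist}(C_2,\mathcal P_2)=O(\sqrt\delta)$. Removing a row and a column lowers $\ell$ by one, and the induction hypothesis completes the proof. ∎

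*Proof of Theorem 1.* Apply Lemma 3 to the polyhedron $\mathcal P$ of matrices $C$ for which $\Theta_C$ satisfies (3). Hoffman's bound gives $\mathrm{dist}(C,\mathcal P)=O\{\mathrm{res}(C)\}$, and (6) gives $\mathrm{err}(C)=O\{\mathrm{dist}(C,\mathcal F)\}$. The upper criterion yields $\gamma(P)\ge2^{-\ell}$.

For the matching example, let $p=\min(m_1,m_2)$, $\Psi=I$ and $D=I$. Let $B_1$ consist of three stacked copies of $I_{m_2}$, so that $H=3I$ and $V=B_1^\top/2$. Let $\Gamma_1=\Lambda/2$, where $\Lambda$ has rows $e_1,\ e_1+e_2,\ \dots,\ e_{m_1-1}+e_{m_1}$, followed by two copies of $I_{m_1}$. Both loading matrices consist of three invertible blocks, so Assumption 1 holds.

Let $C_0$ have ones on its main diagonal and zeros elsewhere. Impose $\Theta_{ii}=0$ for $i\le p$, and let $\Theta_0$ be any matrix satisfying these constraints. When $m_1=m_2$ this is example (1). With the convention $C_{0,1}=0$,

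$$
(\Theta_C)_{ii}=\tfrac14(1-C_{ii}-C_{i-1,i}),\qquad i\le p, \tag{7}
$$

$$
(\Theta_C-\Theta_0)_{m_1+i,\,j}=\tfrac14(C_0-C)_{ij},\qquad i\le m_1,\ j\le m_2. \tag{8}
$$

Suppose that $\mathrm{res}(C)=0$. Then $C_{11}=1$, so the other entries of the first row and column vanish. Next (7) gives $C_{22}=1$. Continuing in this way gives $C=C_0$, so $\Theta$ is point identified.

Let $C_t$ be the $m_1\times m_2$ matrix that agrees with $Q(p,t)$ where both are defined and is zero elsewhere. It is a contraction. By (7) and Lemma 2(b), $\mathrm{res}(C_t)\le t^{2^p}/2$. By (8), each entry of $C$ corresponds to an estimand, which we choose as follows.

- If $m_1<m_2$, use $(C_t)_{p,p+1}=s_p\sim2t$. The lower criterion with $\nu=2^p$ gives $\gamma(P)\le2^{-p-1}$.
- If $m_1>m_2$, use $(C_t)_{p+1,p}\sim-2t$, with the same conclusion.
- If $m_1=m_2=p\ge2$, use $(C_t)_{p-1,p}=s_{p-1}\sim2t^2$. In the parameter $t^2$ we have $\nu=2^{p-1}$, so $\gamma(P)\le2^{-p}$.

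If $m_1=m_2=1$, take $\tau=\Theta_{22}$. Perturbing this unconstrained entry gives $\omega(\delta)\ge c\delta$, so $\gamma(P)\le1/2$. ∎

Equation (8) also shows that the region for $\tau$ in example (1) is $\tau\pm1/4$ when no constraints are imposed.

*Proof of Theorem 2.* Take $C=\bar Q(p,\sqrt x)$. By (7) and Lemma 2(b), $\Theta_C$ satisfies every negative control except the first, and

$$
0\le\varepsilon:=(\Theta_C)_{11}\le\tfrac12x^{2^{p-1}}.
$$

Obtain $\xi'\in\mathcal M$ from $\xi_C$ by setting this entry to zero. By (8),

$$
\tau(\xi')=\tau-\frac{s_{p-1}}4=\tau-\frac{x}{2(1+x^2)} .
$$

The laws $P$ and $P_{\xi'}$ have the same $\Sigma_T$ and $\Omega$. Their regression matrices differ only in entry $(1,1)$, by $\varepsilon$. Since $\Omega\succeq I$ and $E(T_1^2)=2$,

$$
\mathrm{KL}(P^n,P_{\xi'}^n)=\tfrac n2\,\varepsilon^2(\Omega^{-1})_{11}E(T_1^2)\le n\varepsilon^2\le\tfrac14nx^{2^p}\le\tfrac14 .
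$$

Pinsker's inequality bounds the total variation distance by $8^{-1/2}<0.36$. Coverage at $\xi'$ gives the first claim, and $x=1/2$ gives the second.

Finally, suppose that the last pair is dropped. The first $p-1$ pairs still force row $p-1$ of $C$ to equal $e_{p-1}^\top$, which identifies $\tau$. The calculation above then applies unchanged to the orthogonal matrix $C=Q(p-1,x)$. This proves the remark at the end of Section 5.1. ∎

### A.4 Proof of Theorem 3

Here $C_0=I$. Put $\Delta=I-C$ and $v_i=(I+H)^{-1/2}\beta_i$. The matrix $\Phi=[v_1,\dots,v_p]$ is invertible. Set $E=\Phi^\top\Delta\Phi$. For $i\le p$,

$$
(\Theta_C)_{ii}=\Psi_{ii}^{-1}\sum_jA_{ij}\,v_j^\top\Delta v_i=\Psi_{ii}^{-1}(AE)_{ii}.
$$

Thus $\mathrm{res}(C)$ and $\max_i|(AE)_{ii}|$ agree up to constant factors. A vertex of height $h_i\ge2$ has a parent of height $h_i-1$, so the largest height is $h$ or $h+1$.

*Upper bound.* For a contraction $C$ and any vector $v$, expanding the squares shows that $\|\Delta v\|^2$ and $\|\Delta^\top v\|^2$ are both at most $2v^\top\Delta v$. Therefore $E_{ii}\ge0$ and

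$$
|E_{ij}|=O\{\min(E_{ii},E_{jj})^{1/2}\}.
$$

Write $\delta=\mathrm{res}(C)$. Since $A_{ii}\ne0$,

$$
E_{ii}=O\Big(\delta+\sum_{j\to i}E_{jj}^{1/2}\Big).
$$

Induction on height gives $E_{ii}=O(\delta^{2^{1-h_i}})$. All heights are at most $h+1$, and $\min(h_i,h_j)\le h$ for $i\ne j$. Hence every entry of $E$ is $O(\delta^{2^{-h}})$. Taking $\delta=0$ gives point identification, and the upper criterion gives $\gamma(P)\ge2^{-h-1}$.

*Lower bound.* We construct matrices $E(t)$ such that, for a fixed $\kappa>0$ and a fixed $\dot E\ne0$,

$$
E+E^\top\succeq\kappa EE^\top,\qquad \max_i|(AE)_{ii}|=O(t^{2^h}),\qquad E=t\dot E+O(t^2). \tag{9}
$$

To see that this suffices, put $\eta=\kappa\lambda_{\min}(\Phi^\top\Phi)$ and $C_t=I-\eta\Phi^{-\top}E\Phi^{-1}$. Then

$$
I-C_tC_t^\top=\eta\,\Phi^{-\top}\big\{E+E^\top-\eta E(\Phi^\top\Phi)^{-1}E^\top\big\}\Phi^{-1}\succeq0 .
$$

So $C_t$ is a contraction with $\mathrm{res}(C_t)=O(t^{2^h})$. Moreover,

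$$
\tau(\xi_{C_t})-\tau(\xi_0)=t\eta\,a^\top\Gamma_1\Phi^{-\top}\dot E\,\Phi^{-1}Vd+O(t^2).
$$

This bilinear form in $(a,d)$ is nonzero, because $\Gamma_1$ has full column rank and $V$ has full row rank. Outside its zero set, the lower criterion applies with $\nu=2^h$.

To build $E(t)$, take a directed path $\pi=(i_1\to\dots\to i_w)$. Define nonzero scalars by $\mu_1=1$ and $A_{i_li_l}\mu_l=A_{i_li_{l-1}}\mu_{l-1}$. Let $\Pi$ be the $p\times w$ matrix with columns $\mu_le_{i_l}$, and put

$$
N=I-\bar Q(w,t),\qquad E_\pi(t)=\Pi N\Pi^\top .
$$

If $i$ is not on the path, then $(AE_\pi)_{ii}=0$. On the path,

$$
(AE_\pi)_{i_li_l}=\mu_l\sum_{l'}A_{i_li_{l'}}\mu_{l'}N_{l'l}=A_{i_li_l}\mu_l^2\,(N_{ll}+N_{l-1,l}),
$$

where $N_{0,1}=0$. Indeed, terms with $l'>l$ vanish by acyclicity, and terms with $l'<l-1$ vanish by Lemma 2(a). Lemma 2(b) now gives

$$
\max_i|(AE_\pi)_{ii}|=O(t^{2^w}).
$$

By Lemma 2(c), $N+N^\top=NN^\top+s_w^2e_we_w^\top$. Hence

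$$
E_\pi+E_\pi^\top\succeq\|\Pi\|^{-2}E_\pi E_\pi^\top+\mu_w^2s_w^2\,e_{i_w}e_{i_w}^\top . \tag{10}
$$

*Case 1: the largest height is $h+1$.* Take a path with $w=h+1$ vertices and set $E(t)=E_\pi(\sqrt t)$. This is rational in $t$ and vanishes at zero. Its derivative at zero is nonzero, because $N_{h,h+1}=-2t/(1+t^2)$. Thus (9) holds.

*Case 2: two distinct vertices $i,i'$ have the largest height $h$.* Take paths $\pi,\pi'$ with $h$ vertices each, ending at $i$ and $i'$. The paths may overlap. With $s_h=2t/(1+t^2)$, set

$$
J=s_h(e_ie_{i'}^\top-e_{i'}e_i^\top),\qquad E=E_\pi(t)+E_{\pi'}(t)+J .
$$

No edge joins two vertices of equal height, so $AJ$ has zero diagonal. This gives the second condition in (9). Both path matrices are $O(t^2)$ by Lemma 2(c), which gives the third.

Finally, $J+J^\top=0$ and $JJ^\top=s_h^2(e_ie_i^\top+e_{i'}e_{i'}^\top)$. Adding (10) for the two paths shows that, for a fixed $\kappa_0>0$,

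$$
E+E^\top\succeq\kappa_0\big(E_\pi E_\pi^\top+E_{\pi'}E_{\pi'}^\top+JJ^\top\big)\succeq\tfrac13\kappa_0EE^\top .
$$

This is the first condition in (9). ∎

### A.5 Proof of Theorem 4

*Part 1.* Let $\mathcal A\subset\mathbb R^{2p^2}$ be the compact set of pairs $(R_{11},C)$ of $p\times p$ matrices with $R_{11}R_{11}^\top+CC^\top=I$. Its projection onto $C$ is the set of contractions.

The function $\mathrm{res}$ is a maximum of finitely many polynomials of degree at most two in $C$. By (6), $\mathcal I(P)$ is a compact semialgebraic subset of $\mathbb R$, and hence a finite union of compact intervals. So $\mathrm{err}$ is continuous and piecewise affine, and it vanishes wherever $\mathrm{res}$ does. The theorem of Basu and Mohammad-Nezhad gives $\mathrm{err}^N=O(\mathrm{res})$ with

$$
N\le16^{2(2p^2+7)}=2^{16p^2+56}.
$$

The upper criterion proves part 1.

*Part 2.* Put $b=\lfloor p/4\rfloor$, $L=b^2$ and $c=\sqrt{2r}\in(0,1)$. We encode $L$ successive squarings in one matrix product. Repeated squaring is the standard source of large Łojasiewicz exponents. Indexing the product by $(i,j,i+j)$ is borrowed from Strassen's (1987) degeneration of matrix multiplication to a diagonal tensor.

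*The model.* Let $B_1$ and $\Gamma_1$ each consist of three stacked copies of $I_p$, and let $\Psi=D=I$ and $\Theta_0=0$. The leading $p\times p$ block of $\Theta_C$ is $(C_0-C)/2$. A negative control can therefore impose $u^\top(C-C_0)v=0$ for any $u,v\in\mathbb R^p$.

Using such constraints on single entries, we require $C$ to vanish outside its leading $2b\times4b$ block, and require that block to have the form

$$
\begin{pmatrix}X&cI_b&S\\Z&W&0\end{pmatrix},\qquad X,Z\in\mathbb R^{b\times2b},\quad W,S\in\mathbb R^{b\times b}.
$$

The true matrix $C_0$ has $X=Z=0$, $W=0$ and $S=\sqrt{1-c^2}\,I_b$.

We also fix at zero all entries of $X$ and $Z$ other than $X_{i,i+j}$ and $Z_{j,i+j}$, for $1\le i,j\le b$. We then impose

$$
X_{i,i+j}=Z_{j,i+j}=:y_{ij}.
$$

Each of these equations involves a single column of $C$, so it is a negative control.

Order the pairs $(i,j)$ as

$$
(1,b),\dots,(b,b),\ (1,b-1),\dots,(b,b-1),\ \dots,\ (1,1),\dots,(b,1).
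$$

Write $y_1,\dots,y_L$ for the variables in this order, and put $y_{L+1}=0$. If $(i,j)$ has position $\sigma$, we impose

$$
W_{ji}=-y_{\sigma+1}. \tag{11}
$$

These equations can also be imposed by negative controls:

- For $i<b$, (11) reads $W_{ji}+Z_{j,i+j+1}=0$, which involves a single row of $C$.
- For $i=b$ and $j>1$, it reads $W_{jb}+X_{1j}=0$. The left side is the sum of the entries of $C-C_0$ in rows $\{1,b+j\}$ and columns $\{j,3b\}$, since the other two of those four entries are already fixed at zero.
- For $(i,j)=(b,1)$, it reads $W_{1b}=0$.

Lastly, for each $i\le b$, we impose (4) at level $r$ for outcome $i$ and treatment $2b+i$. Here $H=3I$, each treatment has variance 2, and $C_{i,2b+i}=c$. The constraint therefore reads

$$
4c^2\le2r\,(1+3\|C_{i\cdot}\|^2),\qquad\text{that is,}\qquad\|C_{i\cdot}\|\ge1 .
$$

The matrix $C_0$ is a contraction and satisfies all of these constraints.

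*Point identification.* Let $C$ be a contraction with $\mathrm{res}(C)=0$. The first $b$ diagonal entries of the positive semidefinite matrix $I-CC^\top$ vanish, so its first $b$ rows vanish. In particular, $XZ^\top+cW^\top=0$. For $(i,j)$ in position $\sigma$, this says

$$
c\,y_{\sigma+1}=y_\sigma^2+\sum_{l\ne0}y_{i,j+l}\,y_{i+l,j}, \tag{12}
$$

where variables with an index out of range are zero.

Every product in the sum has a factor that comes after $y_\sigma$ in the order. That factor is $y_{i+l,j}$ if $l>0$, and $y_{i,j+l}$ if $l<0$. Starting from $y_{L+1}=0$, backward induction gives $y_L=\dots=y_1=0$.

Take $\tau=\Theta_{1,b+1}$, so that $\tau(\xi_C)=-y_1/2$. Then $\mathcal I(P)=\{0\}$.

*A nearly feasible curve.* Set $y_1=t$ and keep only the first $L-1$ equations of (12). Their Jacobian with respect to $(y_2,\dots,y_L)$ at the origin is $cI$. By the implicit function theorem, they have an analytic solution that vanishes at $t=0$.

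Let $o_\sigma$ be the smallest order of vanishing at $t=0$ among $y_\sigma,\dots,y_L$, so that $o_1=1$. For $\sigma<L$, equations (12) at positions $\sigma,\dots,L-1$ give

$$
o_{\sigma+1}\ge\min(2o_\sigma,\ 1+o_{\sigma+1}).
$$

Hence $o_{\sigma+1}\ge2o_\sigma$, and so $y_L=O(t^{2^{L-1}})$.

Define $X$, $Z$ and $W$ from this solution, except that $W_{1b}=-y_L^2/c$. Then $XZ^\top+cW^\top=0$ exactly. Put $S=\{(1-c^2)I-XX^\top\}^{1/2}$. For small $t$, the resulting matrix $C_t$ satisfies

$$
C_tC_t^\top=\mathrm{diag}(I_b,\ ZZ^\top+WW^\top,\ 0)\preceq I .
$$

Thus $C_t$ is a contraction. It satisfies every partial R-squared constraint, and every negative control except $W_{1b}=0$. Therefore $\mathrm{res}(C_t)=O(t^{2^L})$, while $\mathrm{err}(C_t)=t/2$. The lower criterion gives $\gamma(P)\le2^{-L-1}$. ∎
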